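# The Cost of Learning Noisy-Or Loadings from Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to learn the loadings of a noisy-or observation on $m$ binary latent variables when no model of the latent distribution is available. Each latent variable is seen through one anchor with known noise rates. We assume that the failure probabilities are at least a constant $f_*>0$ and that a second-moment matrix is non-degenerate, so that polynomially many samples would suffice if the latent variables were observed.

If the anchors have false positives, the worst-case sample complexity at accuracy and conditioning $m^{-2}$ is $\exp(\Theta(m^{1/5}\log^{6/5}m))$. This is superpolynomial, but below the $\exp(\tilde\Theta(m^{1/3}))$ cost of recovering the latent probabilities from the anchors.

If the anchors are positive-only with sensitivity $\rho$, accuracy $\varepsilon$ costs $\varepsilon^{-2/\gamma}$ samples, up to a polynomial in the dimension and conditioning. Here $\gamma$ is a saddle value of a harmonic measure, and the exponent cannot be improved when $m$ is at least a large multiple of $\log(1/\varepsilon)$. The rate is parametric exactly when $\rho\ge1/2$ or $(1-\rho)f_*\ge(1-2\rho)^2$.

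## 1 Introduction

A factor loading measures the direct effect of a latent variable on an observation. Diseases occur together, so estimating the effect of one disease on a symptom means adjusting for all the others. The adjustment is routine when diagnoses are recorded, and much less so when each is known only through a noisy mention in a patient's chart.

Halpern, Horng and Sontag (2015) call such a noisy indicator an *anchor*. Their method first learns a Bayesian network on the latent variables and then uses it to isolate direct effects. For a tree, moments of order three suffice. For other networks they condition on a Markov blanket, which may contain every other latent variable. They observe that anchors remove the difficulty of latent variables for algorithms that need only low-order moments.

We ask what happens when the first step is dropped. *How many samples does it take to learn the loadings from anchors if the latent distribution is arbitrary?* With fully observed data, no model of the covariates is needed. With anchors, the answer depends on whether they can fire falsely.

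**Contributions:** Under the two assumptions of Definition 1 below, we prove the following.

- For anchors with false positives, we find the logarithm of the sample complexity up to a constant factor, over a range of accuracies starting at $m^{-2}$. It grows as $m^{1/5}$, up to logarithms (Theorem 1).
- For such anchors, even telling "all failure probabilities are 0.1" from "all are 0.9" can take $\exp(\Omega(m^{1/5}\log^{4/5}m))$ samples.
- For positive-only anchors, we give a polynomial estimator, find the optimal exponent of $1/\varepsilon$, and locate the transition to the parametric rate (Theorem 2).

> **Algorithm 1** Learning loadings without a latent model
>
> **Input:** samples of $(A,X)$, anchor noise rates, bounds $f_*$ and $\lambda$
> 1. Choose a weighted moment equation that is cheap to estimate (Section 3.3, or Appendix C.1 for positive-only anchors).
> 2. Solve it by stochastic approximation (Section 3.2).
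> 3. If the anchors are positive-only, refine the solution by convex programming (Section 4.2).
>
> **Output:** failure and leak probabilities

**Road map:**

- Section 2 defines the task.
- Section 3 reviews earlier approaches and treats anchors with false positives.
- Section 4 treats positive-only anchors and compares the settings.
- The appendices contain the proofs.

## 2 The loading estimation task

**Notation:** For $z\in\mathbb C^m$ and $y\in\{0,1\}^m$, write $z^y=\prod_i z_i^{y_i}$ and $|y|=\sum_i y_i$. Vector norms are Euclidean unless marked, and $\mathbb D$ is the closed unit disc. We put $d=m+1$ and $Z=(1,Y)\in\mathbb R^d$.

**Model:** The latent vector $Y\in\{0,1\}^m$ has an arbitrary distribution. Given $Y$, the anchors $A_1,\dots,A_m$ and the observation $X$ are independent. The anchors have known rates $0\le\alpha<\rho\le1$:
$$P(A_i=1\mid Y)=\alpha+(\rho-\alpha)Y_i .$$
They are *positive-only* if $\alpha=0$. The observation is a noisy-or with leak $l$ and failure probabilities $f_i$:
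$$P(X=0\mid Y)=(1-l)f^Y=e^{\theta\cdot Z},\qquad \theta=(\log(1-l),\log f_1,\dots,\log f_m).$$
Non-parents of $X$ have $f_i=1$, so the edges need not be known. Several observations can be handled one at a time.

**Definition 1.** Fix $f_*\in(0,1)$. For $\lambda\in(0,1]$, the class $\mathcal M(m,\lambda)$ consists of all models with
$$f_i\ge f_*\ \text{ for all } i,\qquad J:=E\big[1\{X=0\}ZZ^\top\big]\succeq\lambda I .$$
For $\varepsilon\in(0,1)$, the *sample complexity* $N(\varepsilon)$ is the least number of independent copies of $(A,X)$ from which some estimator achieves $\|\hat\theta-\theta\|\le\varepsilon$ with probability at least $2/3$, for every model in the class.

Some condition on $J$ is necessary: if $Y_1=Y_2$ always, only $f_1f_2$ is determined. Since $1-l\ge J_{00}\ge\lambda$, the parameter lies in the box
$$\Theta=[\log\lambda,0]\times[\log f_*,0]^m .$$
Unless stated otherwise, positive constants $c,C$ and the meaning of "large $m$" depend only on $\alpha,\rho,f_*$.

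## 3 Anchors with false positives

### 3.1 Previous work – corrected moments and population recovery

Put $\hat Y_i=(A_i-\alpha)/(\rho-\alpha)$. For a function $h$ on $\{0,1\}^m$, let $[h(Y)]$ be its multilinear extension evaluated at $\hat Y$. Then $E([h(Y)]\mid Y,X)=h(Y)$. This is the linear inversion used by Chaganty and Liang (2014) and by Halpern et al. (2015).

For example, $[z^Y]=\prod_i(1+(z_i-1)\hat Y_i)$. With $\sigma_y^2=\operatorname{Var}(\hat Y_i\mid Y_i=y)$,
$$E\big(|[z^Y]|^2\mid Y,X\big)=\prod_{i=1}^m\big(|z_i|^{2Y_i}+\sigma_{Y_i}^2|z_i-1|^2\big).\tag{1}$$
For $[Y_jz^Y]$, the $j$th factor is replaced by one that is at most $C|z_j|^2$.

The true parameter solves $E[Z(e^{\theta'\cdot Z}-1\{X=0\})]=0$ in $\theta'$. Replacing each term by its unbiased estimate is the corrected score method (Nakamura, 1990). By (1), its variance can be exponential in $m$.

Estimating $E f^Y$ more cleverly is a form of *population recovery*; at $f=0$ it means estimating $P(Y=0)$. After work of Moitra and Saks (2013), the cost of that problem was settled by Polyanskiy, Suresh and Wu (2017) and by De, O'Donnell and Servedio (2017).

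- Under bit flips it is $\exp(\Theta(m^{1/3}\log^{2/3}(1/\varepsilon)))$, unless $\varepsilon$ is exponentially small.
- Under erasures with retention probability $\rho$, Polyanskiy et al. show that it is $\varepsilon^{-2\max\{1,(1-\rho)/\rho\}}$ in high dimension, up to logarithms.

We use their generating-function approach, and show that the loadings cost less than these rates suggest.

Three other works are close to ours in method. The exponent $1/5$ arises from a similar balance in Chase's (2021) inequality for polynomials with a gap after their leading terms, proved for trace reconstruction. Chebyshev weights on Poisson counts were used by Wu and Yang (2019) to estimate support size. Choudhury, Verchand, Samworth and Pananjady (2026) give a stochastic approximation procedure and minimax lower bounds for logistic regression with missing covariates, which has a different link and a different noise channel.

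### 3.2 Weighted moment equations

The moment equation remains true if it is weighted by any function of $Y$. We are therefore free to choose a weight that makes it cheap to estimate. The next lemma is a standard stochastic approximation bound for a monotone field (compare Juditsky and Nemirovski, 2019). Put
$$\Delta=\log(1/\lambda)+m\log(1/f_*),\qquad \mu=\lambda/(1+\Delta).$$

**Lemma 1.** Suppose that for each $\theta'\in\Theta$ there are a weight $\pi_{\theta'}(Y)\ge1$ and a function $\hat g(\theta')$ of one sample such that
$$\Big\|E\hat g(\theta')-E\big[\pi_{\theta'}(Y)\,Z\,(e^{\theta'\cdot Z}-e^{\theta\cdot Z})\big]\Big\|\le b,\qquad E\|\hat g(\theta')\|^2\le V .$$
Start at any $\theta^{(1)}\in\Theta$ and, with a fresh sample at each step, set
$$\theta^{(j+1)}=\operatorname{Proj}_\Theta\Big(\theta^{(j)}-\tfrac{2}{\mu(j+1)}\,\hat g(\theta^{(j)})\Big).$$
Then $E\|\theta^{(N+1)}-\theta\|^2\le b^2/\mu^2+4V/(\mu^2N)$.

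The proof is in Appendix A. If $Y$ is observed, we can take $\pi=1$, $b=0$ and $V=d$. Then $\operatorname{poly}(m/\lambda)\,\varepsilon^{-2}$ samples suffice.

### 3.3 Choosing the weight

Write $x=-\theta'\cdot Z\ge0$ and take the weight to be $\pi(x)$. The equation then has two terms, $1\{X=0\}Z\pi(x)$ and $Z\pi(x)e^{-x}$. The first is cheap if $\pi$ is a polynomial of low degree. By (1), the second is cheap if $\pi(x)e^{-x}$ is close to a combination of slowly decaying exponentials. One weight can have both properties.

Choose integers $k,n\ge1$ and $s\in(0,1]$. Let $T_k$ be the Chebyshev polynomial, and set
$$u=e^{-s/k},\qquad \beta=1/T_k(u^{-n}),\qquad \tau(j)=\beta\,T_k(u^{j-n})=\sum_{i=0}^k c_iu^{ij}.$$
Then $\tau(0)=1$, $0<\tau(j)\le1$ for $j\le n$, and $|\tau(j)|\le\beta$ for $j\ge n$. Define
$$\pi(x)=\sum_{j=0}^n\tau(j)\frac{x^j}{j!},\qquad S(x)=\sum_{i=0}^kc_i\,e^{-(1-u^i)x}=e^{-x}\sum_{j\ge0}\tau(j)\frac{x^j}{j!}.$$
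For every $x\ge0$,
$$\pi(x)\ge1,\qquad |S(x)-\pi(x)e^{-x}|\le\beta.\tag{2}$$
Our estimate of the weighted equation is
$$\hat g(\theta')=[Z\,S(x)]-1\{X=0\}\,[Z\,\pi(x)].\tag{3}$$

Appendix B shows that its bias is at most $2\sqrt d\,e^{-\sqrt{2kns}}$. When $\Delta=O(m)$, its second moment is $\exp(O(k+s^2m+n\log m))$. Balancing the three costs gives the upper bound below, and the lower bound shows that no estimator does better.

**Theorem 1.** Let $\ell=\log(m/(\lambda\varepsilon))$ and
$$L_0=m^{1/5}\,\ell^{4/5}\,(\log m)^{2/5}.$$
The following hold for large $m$.

**(a)** If $\ell\le\sqrt m$, then $N(\varepsilon)\le\exp(CL_0)$. The bound is attained by the iteration of Lemma 1 with (3), using $\operatorname{poly}(m)$ arithmetic operations per sample.

**(b)** If $\alpha>0$, $\lambda=m^{-2}$, $\varepsilon\le m^{-2}$ and $\ell\le\sqrt m$, then $N(\varepsilon)\ge\exp(cL_0)$.

**(c)** Let $\alpha>0$ and fix $f_*\le f<f'<1$. There are two models in $\mathcal M(m,m^{-2})$, one with every failure probability equal to $f$ and one with every failure probability equal to $f'$, such that any test between them with both error probabilities at most $1/3$ needs
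$$\exp\big(c\,m^{1/5}\log^{4/5}m\big)$$
samples. In this part, $c$ and "large $m$" may also depend on $f$ and $f'$.

Parts (b) and (c) are proved in Appendices D and E.

## 4 Positive-only anchors

### 4.1 Two discs

Now let $\alpha=0$ and $\rho<1$, and put $\kappa=(1-\rho)/\rho$. Then $\sigma_0=0$ and $\sigma_1^2=\kappa$. For $0<f\le1$, define
$$D(f)=\{w\in\mathbb C:\ |w|^2+\kappa|w-f|^2\le f\}.$$
This is a disc in $\mathbb D$ that contains $f$. Its center is $(1-\rho)f$ and its radius is $\sqrt{\rho f(1-(1-\rho)f)}$.

By (1), the data give two views of the latent generating function $E\,w^Y$.

- If every $w_i\in D(1)$, then $[w^Y]$ has mean $E\,w^Y$ and second moment at most one.
- If every $w_i\in D(f_i)$, then $1\{X=0\}[(w/f)^Y]$ has mean $(1-l)E\,w^Y$ and second moment at most one.

The second view depends on the loadings, so we learn them by requiring the two views to agree. If the discs overlap, the comparison is direct. Otherwise it requires analytic continuation across the gap between them.

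Let $K=D(1)\cup D(f_*)$. Let $\omega(w)$ be the probability that planar Brownian motion from $w$ reaches $K$ before leaving the open unit disc, with $\omega=1$ on $K$. Define
$$\gamma=\gamma(\rho,f_*)=\min_{f_*\le x\le1}\omega(x).\tag{4}$$
When the discs are disjoint, this is the value of $\omega$ at the saddle between them.

### 4.2 Refining the estimate

Step 3 of Algorithm 1 fits one bounded polynomial to both views, allowing a linear correction to the loadings. To analyze it, we form a Wronskian that is small on both discs. The two-constants theorem then bounds the Wronskian across the gap, with exponent $\gamma$. Details are in Appendix C, and the lower bound is in Appendix F.

**Theorem 2.** Let $\alpha=0$ and $0<\rho<1$.

**(a)** For all $m,\lambda,\varepsilon$, we have $N(\varepsilon)\le(2m/\lambda)^C\,\varepsilon^{-2/\gamma}$. The estimator uses $\operatorname{poly}(m/\lambda)$ arithmetic operations per sample. It also solves $O(\log(2/\varepsilon))$ convex quadratic feasibility problems in $O(m^2)$ variables.

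**(b)** Suppose $\gamma<1$ and fix $\eta>0$. There is a constant $C_\eta$ such that, for all sufficiently small $\varepsilon$, all $m\ge C_\eta\log(1/\varepsilon)$ and $\lambda=m^{-2}$,
$$N(\varepsilon)\ge\varepsilon^{-2/\gamma+\eta}.$$

**(c)** We have $\gamma=1$ if and only if $\rho\ge1/2$ or $(1-\rho)f_*\ge(1-2\rho)^2$. Otherwise $\rho/(1-\rho)<\gamma<1$.

Part (b) allows $m$ to be logarithmic in $1/\varepsilon$, so no polynomial factor in $m/\lambda$ can compensate for a smaller exponent.

For example, let $\rho=0.3$. The corrected score has polynomial variance, uniformly over latent distributions, only when $f_*\ge1-2\rho=0.4$. The parametric rate in fact persists down to $f_*=8/35\approx0.229$, and fails below that value.

### 4.3 Putting it all together

| What is seen of $Y$ | Recovering $P(Y=0)$ without $X$ | Recovering the loadings |
|---|---|---|
| $Y$ itself | $\varepsilon^{-2}$ | $\operatorname{poly}(m/\lambda)\,\varepsilon^{-2}$ |
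| Positive-only anchors | $\varepsilon^{-2\max\{1,\kappa\}}$ (erasure rate) | $\operatorname{poly}(m/\lambda)\,\varepsilon^{-2/\gamma}$ |
| Anchors with false positives | $\exp(\Theta(m^{1/3}\log m^{\vphantom{1}}/\log^{1/3}m))$ (bit flips) | $\exp(\Theta(m^{1/5}\log^{6/5}m))$ |

*Table 1: Sample complexities for arbitrary latent distributions. The last row takes $\varepsilon=\lambda=m^{-2}$. The noisy entries in the middle column are the known population recovery rates from Section 3.1.*

## 5 Conclusion

When the latent distribution is unrestricted, anchors with any fixed positive false-positive rate turn a polynomial regression problem into a superpolynomial one. Some assumption beyond those of Definition 1, such as the latent structure used by Halpern et al., is then necessary for efficiency. Positive-only anchors need no such assumption, however low their fixed sensitivity.

The lower bounds are worst-case and concern the data $(A,X)$; further informative observations may help. At constant accuracy and $\lambda=m^{-2}$, the exponents in Theorem 1(a) and (c) differ by a factor of $\log^{2/5}m$. We have not evaluated the estimators on data.

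## References

Chaganty, A. T., and Liang, P. 2014. Estimating latent-variable graphical models using moments and likelihoods. *ICML*.

Chase, Z. 2021. New upper bounds for trace reconstruction. arXiv:2009.03296.

Choudhury, J. R., Verchand, K. A., Samworth, R. J., and Pananjady, A. 2026. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

De, A., O'Donnell, R., and Servedio, R. 2017. Sharp bounds for population recovery. arXiv:1703.01474.

Halpern, Y., Horng, S., and Sontag, D. 2015. Anchored discrete factor analysis. arXiv:1511.03299.

Juditsky, A., and Nemirovski, A. 2019. Signal recovery by stochastic optimization. *Automation and Remote Control*, 80.

Moitra, A., and Saks, M. 2013. A polynomial time algorithm for lossy population recovery. *FOCS*.

Nakamura, T. 1990. Corrected score function for errors-in-variables models. *Biometrika*, 77.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. 2017. Sample complexity of population recovery. arXiv:1702.05574.

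Saff, E. B., and Totik, V. 1997. *Logarithmic Potentials with External Fields*. Springer.

Walsh, J. L. 1935. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS.

Wu, Y., and Yang, P. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.

## A Convergence of the stochastic iteration

We prove Lemma 1. Put $t=(\theta'-\theta)\cdot Z$, so that $|t|\le\Delta$. We have $t(e^t-1)\ge t^2/(1+|t|)$, $\pi_{\theta'}\ge1$, and $E[e^{\theta\cdot Z}ZZ^\top]=J$. Hence
$$(\theta'-\theta)\cdot E\hat g(\theta')\ \ge\ \mu\|\theta'-\theta\|^2-b\|\theta'-\theta\|\ \ge\ \frac\mu2\|\theta'-\theta\|^2-\frac{b^2}{2\mu}.$$

Let $a_j=E\|\theta^{(j)}-\theta\|^2$. Projection onto $\Theta$ does not increase the distance to $\theta$, so
$$a_{j+1}\le\frac{j-1}{j+1}\,a_j+\frac{2b^2}{\mu^2(j+1)}+\frac{4V}{\mu^2(j+1)^2}.$$
Multiply by $j(j+1)$ and sum over $j=1,\dots,N$. This gives
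$$N(N+1)a_{N+1}\le N(N+1)b^2/\mu^2+4NV/\mu^2.\qquad\square$$

## B Bias and variance of the Chebyshev weight

We prove Theorem 1(a). Since $\ell\le\sqrt m$, we have $\Delta\le Cm$ and $\mu\ge c\lambda/m$.

**Bias.** By (2), Lemma 1 applies to (3) with $b=\sqrt d\,\beta$. The inequality $\cosh\sqrt{2v}\le e^v$ gives
$$T_k(u^{-n})=T_k(e^{sn/k})\ge\cosh\big(k\sqrt{2sn/k}\big),\qquad\text{so}\qquad\beta\le2e^{-\sqrt{2kns}}.$$

**The first term of (3).** The absolute values of the coefficients of $T_k$ sum to at most $3^k$. Thus $\sum_i|c_i|\le3^ku^{-kn}\le3^ke^n$.

Each rate $1-u^i$ lies in $[0,s]$. So $e^{-(1-u^i)x}$ is a constant in $(0,1]$ times $z^Y$, where every coordinate of $z$ lies in $(0,1]$ and within $s\log(1/f_*)$ of $1$. By (1) and Minkowski's inequality,
$$E\|[ZS(x)]\|^2\le Cd\,9^ke^{2n}e^{Cs^2m}.$$

**The second term of (3).** Each $Z_j\pi(x)$ is a polynomial in $Y$ of degree at most $n+1$. Its coefficients are nonnegative and sum to $\pi(\|\theta'\|_1)\le e(1+\Delta)^n$. Reducing it to multilinear form preserves this sum. Since $|\hat Y_i|\le C$, we get $|[Z_j\pi(x)]|\le(Cm)^{n+1}$.

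**Parameters.** Take
$$L=2L_0,\qquad k=\lceil L\rceil,\qquad n=\lceil L/\log m\rceil,\qquad s=\sqrt{L/m}.$$
For large $m$, we have $s\le1$, $\log m\le\ell\le L$, and $V\le e^{CL}$. Also $kns\ge L^{5/2}/(\sqrt m\log m)\ge\ell^2\cdot2^{5/2}$, so $\beta\le2e^{-3\ell}$ and $b\le\mu\varepsilon/3$.

With $N=\lceil36V/(\mu\varepsilon)^2\rceil\le e^{CL}$ samples, the mean squared error is at most $2\varepsilon^2/9$. Markov's inequality gives the claim.

**Computation.** The quantity $[Z_je^{\zeta x}]$ is an explicit product of $m+1$ factors. We obtain $[Z_jS(x)]$ from $k+1$ of its values, and $[Z_j\pi(x)]$ from its first $n+1$ Taylor coefficients in $\zeta$. Both take $\operatorname{poly}(m)$ operations. $\square$

## C Estimation with positive-only anchors

We prove Theorem 2(a) and (c). For a candidate $\theta'\in\Theta$, write $f_i'=e^{\theta_i'}$.

### C.1 A preliminary estimate

Put
$$w(\zeta)=\frac{\zeta+1-\rho}{1+(1-\rho)\zeta},\qquad z_i(\zeta)=f_i'+(1-f_i')w(\zeta).$$
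The coordinates of $\zeta\mapsto Z\,z(\zeta)^Y$ are analytic and bounded by one on $\mathbb D$, so their Taylor coefficients are bounded by one. At $\zeta=-(1-\rho)$ this function equals $Zf'^Y$. Let $S_k(Y)$ be the sum of its first $k$ Taylor terms at that point. Then
$$\|S_k(Y)-Zf'^Y\|\le\sqrt d\,(1-\rho)^k/\rho .$$

For $|\zeta|=1/3$, we have $|w(\zeta)-(1-\rho)|\le\rho$, so $w(\zeta)\in D(1)$. By convexity, every $z_i(\zeta)\in D(1)$. Cauchy's formula on this circle, together with (1), gives $E\|[S_k(Y)]\|^2\le Cd\,9^k$.

Apply Lemma 1 with $\pi=1$ and
$$\hat g=e^{\theta_0'}[S_k(Y)]-1\{X=0\}[Z],\qquad k=\lceil C\log(d/\lambda)\rceil .$$
With $(d/\lambda)^C$ samples and probability at least $0.9$, we obtain an estimate within $r_0=\lambda/(8d^2)$ of $\theta$.

### C.2 Halving the error

**Lemma 2.** Given $\theta'\in\Theta$ with $\|\theta-\theta'\|\le r\le r_0$, and given $p\in(0,1)$, one can find $\theta''\in\Theta$ with $\|\theta-\theta''\|\le r/2$. The procedure uses $(d/\lambda)^Cr^{-2/\gamma}/p$ fresh samples and fails with probability at most $p$.

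*Proof.* For a polynomial $H$ with scalar, vector or matrix values, and a disc $E$, let $\|H\|_E$ be the root mean square of its Euclidean or Frobenius norm on $\partial E$. If $H$ has degree at most $m$ and $E$ is one of $\mathbb D,D(1),D(f_*)$, then Cauchy–Schwarz on the coefficients gives
$$\sup_E|H|\le\sqrt d\,\|H\|_E,\qquad \sup_E|H'|\le Cd^{3/2}\|H\|_E.\tag{5}$$

*The two views.* Put $\xi=\theta-\theta'$, so that $|\xi\cdot Z|\le1$. Define
$$\varphi_i(w)=1-\frac{1-f_i'}{1-f_*}(1-w).$$
This maps $\mathbb D$ into $\mathbb D$, maps $D(1)$ into $D(1)$, and sends $f_*$ to $f_i'$. It also maps $D(f_*)$ into $D(f_i')$, because the set $\{(w,f):|w|^2+\kappa|w-f|^2\le f\}$ is convex and contains $(1,1)$.

Consider the polynomials of degree at most $m$
$$F(w)=E\big[Z\varphi(w)^Y\big],$$
$$\Psi(w)=e^{-\theta_0'}E\big[1\{X=0\}ZZ^\top(\varphi(w)/f')^Y\big]=E\big[ZZ^\top\varphi(w)^Ye^{\xi\cdot Z}\big].$$
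Let $F_0$ be the column of $\Psi$ corresponding to $Z_0=1$. For real $x\in[f_*,1]$, we have $\varphi_i(x)\ge f_i'$, so
$$\Psi(x)\succeq e^{-\theta_0'}J\succeq\lambda I.\tag{6}$$
Since $|e^t-1-te^t|\le t^2$ for $|t|\le1$,
$$F_0=F+\Psi\xi+R,\qquad \sup_{\mathbb D}|R|\le d^{3/2}r^2.\tag{7}$$

Form unbiased estimates $\hat F,\hat\Psi,\hat F_0$ by applying $[\cdot]$ and averaging over $N$ samples. By (1), each one-sample entry of $\hat F$ has second moment at most $C$ on $D(1)$. On $D(f_*)$, each one-sample entry of $\hat\Psi$ has second moment at most
$$Ce^{-2\theta_0'}E\big[e^{\theta\cdot Z}f'^{-Y}\big]=Ce^{-\theta_0'}E\,e^{\xi\cdot Z}\le C/\lambda .$$
Thus, with $N=Cd^2/(\lambda p\nu^2)$ and probability at least $1-p$,
$$\|\hat F-F\|_{D(1)}\le\nu,\qquad\|\hat\Psi-\Psi\|_{D(f_*)}\le\nu .$$
We work on this event and choose $\nu\le1$ below.

*The convex program.* Find $\tilde\xi\in\mathbb R^d$ and real vector polynomials $\tilde F,\tilde R$ of degree at most $m$ such that
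$$\|\tilde\xi\|\le r,\qquad\|\tilde F\|_{\mathbb D}\le\sqrt d,\qquad\|\tilde R\|_{\mathbb D}\le d^{3/2}r^2,$$
$$\|\tilde F-\hat F\|_{D(1)}\le\nu,\qquad\|\tilde F+\hat\Psi\tilde\xi+\tilde R-\hat F_0\|_{D(f_*)}\le2\nu .$$
By (7), the triple $(\xi,F,R)$ is feasible.

*The Wronskian.* Take any feasible triple, and suppose that $\delta:=\|\xi-\tilde\xi\|>r/2$. Let $v=(\xi-\tilde\xi)/\delta$ and define scalar polynomials
$$h=v\cdot(\tilde F-F),\qquad\psi=v^\top\Psi v+v\cdot(R-\tilde R)/\delta .$$
The constraints and (7) give
$$\|h\|_{\mathbb D}\le2\sqrt d,\qquad\|h\|_{D(1)}\le2\nu,\qquad\|h-\delta\psi\|_{D(f_*)}\le4\nu .$$
By (5), the second term of $\psi$ is at most $4d^2r\le\lambda/2$ on $\mathbb D$. Hence $|\psi|\le4d$ on $\mathbb D$ and, by (6), $\psi\ge\lambda/2$ on $[f_*,1]$.

Now put
$$W=h'\psi-h\psi'=(h-\delta\psi)'\psi-(h-\delta\psi)\psi'.$$
By (5), $|W|\le Cd^4$ on $\mathbb D$. Using the first expression on $D(1)$ and the second on $D(f_*)$ gives $|W|\le Cd^4\nu$ on $K$. Since $\log|W|$ is subharmonic,
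$$|W(x)|\le Cd^4\nu^{\omega(x)}\le Cd^4\nu^\gamma\qquad(f_*\le x\le1).$$

The ratio $h/\psi$ is within $C\sqrt d\,\nu/\lambda$ of $\delta$ at $f_*$, and within the same distance of $0$ at $1$. Integrating its derivative $W/\psi^2$ between these points yields
$$\delta\le Cd^4\nu^\gamma/\lambda^2 .$$
Choosing $\nu=(c\lambda^2r/d^4)^{1/\gamma}$ contradicts $\delta>r/2$. So $\theta''=\operatorname{Proj}_\Theta(\theta'+\tilde\xi)$ has the required accuracy. $\square$

To finish part (a), let $T\ge0$ be least with $2^{-T}r_0\le\varepsilon$. For $j=0,\dots,T-1$, apply Lemma 2 with $r=2^{-j}r_0$ and $p=2^{j-T}/10$. The failure probabilities sum to at most $0.1$. Since $2/\gamma\ge2$, the sample sizes form a geometric series dominated by its last term. Their total is at most $(d/\lambda)^C\varepsilon^{-2/\gamma}$. $\square$

### C.3 When the discs meet

The disc $D(1)$ has real diameter $[1-2\rho,1]$. With $a=(1-\rho)f_*$, the right endpoint of $D(f_*)$ is
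$$a+\sqrt{a(1-a)/\kappa}.$$
This is concave in $a\in[0,1-\rho]$ and attains its maximum, $1$, at $a=1-\rho$. It is therefore increasing. For $\rho<1/2$, it equals $1-2\rho$ at $a=(1-2\rho)^2$. So the discs meet exactly under the condition in Theorem 2(c). In that case they cover $[f_*,1]$, and $\gamma=1$.

Otherwise $\omega<1$ in the gap between them. The probability of reaching $D(1)$ alone from a point $x$ of the gap is $(1+x)/(\kappa(1-x))$, which exceeds $(1+f_*)/(\kappa(1-f_*))$. Hence $1/\kappa<\gamma<1$. $\square$

## D Constructing models that are hard to tell apart

**Exchangeable models.** Let $p$ be a nonzero nonnegative sequence supported on $\{0,\dots,m\}$, and write $G_p(w)=\sum_kp_kw^k$. In the model $\mathsf M(p,f)$:

- $P(|Y|=k)$ is proportional to $p_k$, and $Y$ is uniform given $|Y|$;
- every failure probability is $f$, and the leak is $1/2$.

Given $(|A|,X)$, the vector $A$ is uniform, so it suffices to compare laws of $(|A|,X)$.

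For $f\ge f_*$ and $v\in\mathbb R^d$, keeping only the terms with $|Y|\le1$ gives
$$v^\top Jv\ge\frac1{2\|p\|_1}\Big(p_0v_0^2+\frac{fp_1}m\sum_{i\ge1}(v_0+v_i)^2\Big)\ge\frac{c\min(p_0,p_1)}{m\|p\|_1}\|v\|^2.\tag{8}$$

**Separating two regions.** We use Hermite's interpolation formula, as in Walsh's (1935) theory of approximation on disconnected sets.

**Lemma 3.** Let $\Pi$ be analytic on $|w|\le r$, with real coefficients. Let $\Omega$ be a bounded open set, symmetric about the real axis. Suppose its boundary $\Gamma$ is a finite union of smooth curves in $|w|<r$ on which $\Pi\ne0$. Then there is a function $B$, analytic on $|w|\le r$ and with real coefficients, such that for $w\notin\Gamma$,
$$|B(w)-1_\Omega(w)|\le\frac{\operatorname{length}(\Gamma)}{2\pi\operatorname{dist}(w,\Gamma)}\cdot\frac{|\Pi(w)|}{\min_\Gamma|\Pi|}.$$

*Proof.* Take
$$B(w)=\frac1{2\pi i}\oint_\Gamma\Big(1-\frac{\Pi(w)}{\Pi(t)}\Big)\frac{dt}{t-w}.$$
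The singularity at $t=w$ is removable, so $B$ is analytic. Symmetry makes its coefficients real. For $w\notin\Gamma$, the first term integrates to $1_\Omega(w)$, and the second obeys the stated bound. $\square$

We will take $\Pi$ to be a product of the factors
$$\Pi_a(w)=\frac{r(w-a)}{r^2-\bar aw},\qquad|a|<r,$$
each bounded by one on $|w|\le r$.

**Shifting the loadings.** Let $p_k=(1-q)q^k$ for all $k\ge0$, with generating function $G(w)=(1-q)/(1-qw)$. Suppose $|B|\le M$ on $|w|\le r$, where $rq>1$. For $\delta>0$, put
$$g(w)=G(e^{-\delta}w)-G(w),\qquad\tilde G=G+Bg=\sum_k\tilde p_kw^k .$$
The coefficients of $g$ and $B$ are bounded in absolute value by $\delta kp_k$ and $Mr^{-k}$. Convolving them gives
$$|\tilde p_k-p_k|\le\frac{\delta M}{1-1/(rq)}\,k\,p_k.\tag{9}$$
With $f'=e^\delta f_*$, we have the identities
$$\tilde G(z)-G(z)=B(z)g(z),\qquad\tilde G(f'z)-G(f_*z)=\big(B(f'z)-1\big)g(f'z).\tag{10}$$
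Thus a function $B$ that is close to $0$ near $1$ and close to $1$ near $f_*$ hides a shift of $\delta$ in every log failure probability.

## E Lower bounds with false positives

Assume $\alpha>0$.

**Lemma 4.** Let $p,p'$ be nonzero nonnegative sequences supported on $k\le m/2$, with $\|p\|_1\ge1/2$. Let $s\le1$. Suppose that, for $|z-1|\le s/2$,
$$|G_{p'}(z)-G_p(z)|\le\nu,\qquad|G_{p'}(f'z)-G_p(fz)|\le\nu .$$
Then the laws of $(A,X)$ under $\mathsf M(p,f)$ and $\mathsf M(p',f')$ are within $C\sqrt m\,(\nu+e^{-cs^2m})$ in total variation.

*Proof.* We may assume $\nu\le1/4$. Divide both sequences by $\|p\|_1$. Taking $z=1$ shows that the mass of $p'$ is then within $2\nu$ of one, so normalizing it costs $O(\nu)$.

For $|t|=1$, put $a=1-\rho+\rho t$ and $b=1-\alpha+\alpha t$. Then
$$E\,t^{|A|}=\sum_kp_ka^kb^{m-k},\qquad E\big[1\{X=0\}t^{|A|}\big]=\tfrac12\sum_kp_kf^ka^kb^{m-k}.$$

If $|t-1|\le s/4$, then $|a/b-1|\le s/2$. These expressions equal $b^mG_p(a/b)$ and $\frac12b^mG_p(fa/b)$, so they differ between the two models by $O(\nu)$.

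If $|t-1|>s/4$, then $|b|^2=1-\alpha(1-\alpha)|t-1|^2\le e^{-cs^2}$. Since $k\le m/2$ and $|a|\le1$, both expressions are $O(e^{-cs^2m})$ in both models.

Finally, the $\ell_1$ norm of the coefficients of a degree-$m$ polynomial is at most $\sqrt{m+1}$ times its maximum on the unit circle. $\square$

**Common setup.** In both constructions, $s=\sqrt{L/m}$ for a parameter $L$ chosen below. For large $m$, it will satisfy $m^{-1/2}\le s\le m^{-1/6}$. Set $r=1+4s$ and $\Omega=\{|w|<1-h\}$, where $h=o(1)$ and $h\ge\sqrt s$.

Direct substitution gives
$$|\Pi_1|\le\tfrac12\ \text{ on }|w-1|\le s,\qquad|\Pi_{f_*}|\le Cs\le m^{-1/7}\ \text{ on }|w-f_*|\le s .$$
For real $a\ge0$, we have
$$1-|\Pi_a(w)|^2=\frac{(r^2-a^2)(r^2-|w|^2)}{|r^2-aw|^2},$$
so $|\Pi_a|$ is smallest on $\Gamma$ at $w=1-h$. It follows that on $\Gamma$,
$$|\Pi_1|\ge\frac h{h+9s}\ge e^{-9s/h},\qquad|\Pi_0|,\ |\Pi_{f_*}|\ge e^{-Ch}.\tag{11}$$

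The two small discs and the circle $|w|=r$ are at distance at least $h/2$ from $\Gamma$. Put $M=2/(h\min_\Gamma|\Pi|)$. Lemma 3 and the maximum principle give $|B|\le M$ on $|w|\le r$, and $|B-1_\Omega|\le M|\Pi|$ on the two small discs.

### E.1 Proof of Theorem 1(b)

Let $L=c_1L_0$ for a small constant $c_1$, and take
$$\Pi=\Pi_1^{\lceil2L\rceil}\,\Pi_{f_*}^{\lceil7L/\log m\rceil},\qquad h=\sqrt{s\log m}.$$
Then $|\Pi|\le e^{-L}$ on both small discs. By (11),
$$\min_\Gamma|\Pi|\ge\exp\big(-CL\sqrt{s/\log m}\big)=\exp\big(-Cc_1^{5/4}\ell\big).$$
The hypotheses give $\ell\le\frac52\log(1/\varepsilon)$. So we can fix $c_1$ such that $M\le2m^{1/4}\varepsilon^{-1/16}$. For large $m$, we also have $M\le e^\ell\le e^{L/2}$.

Apply the shift of Appendix D with $q=1/(1+2s)$ and $\delta=3\varepsilon$. Here $1-1/(rq)\ge s$, and
$$\delta Mm/s\le6\,\varepsilon^{15/16}m^{7/4}\le6m^{-1/8}\le\tfrac12 .$$
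By (9), $|\tilde p_k-p_k|\le kp_k/(2m)$ for all $k$.

Truncate $p$ and $\tilde p$ to $k\le m/2$. Both truncated sequences are nonnegative. By (8), the models $\mathsf M(p,f_*)$ and $\mathsf M(\tilde p,e^\delta f_*)$ have $J\succeq(cs/m)I\succeq m^{-2}I$.

On $|w|\le1+s$, we have $|g|\le2G(1+s)=4$. On the same disc, truncation changes each generating function by at most
$$\sum_{k>m/2}(1+k)\Big(\frac{1+s}{1+2s}\Big)^k\le e^{-csm}.$$
If $|z-1|\le s/2$, then $|f'z-f_*|\le s$. So (10) verifies the hypotheses of Lemma 4 with
$$\nu=4Me^{-L}+2e^{-csm}\le e^{-cL}.$$

Since $s^2m=L$, the two laws are within $e^{-cL}$ in total variation. Their values of $\theta_1$ differ by $3\varepsilon$. An $\varepsilon$-accurate estimator would distinguish them with both error probabilities at most $1/3$, which requires $Ne^{-cL}\ge1/3$. $\square$

### E.2 Proof of Theorem 1(c)

Take
$$L=c_1m^{1/5}\log^{4/5}m,\qquad j=\lceil2L\rceil,\qquad\Pi=(\Pi_0\Pi_1)^j,\qquad h=\sqrt s .$$
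By (11), $\min_\Gamma|\Pi|\ge e^{-CL\sqrt s}=m^{-Cc_1^{5/4}}$. For small $c_1$, this gives $M\le m^{1/3}$.

By Lemma 3, $B-1$ vanishes to order at least $j$ at zero. Cauchy's estimate shows that the absolute values of the coefficients of $B$ sum to at most $M/s\le m^{5/6}$. Write
$$H(w)=(f/f'-1)\,wB(w)=(f/f'-1)w+\sum_{k>j}H_kw^k .$$
Define
$$p_0=p_0'=p_1=1,\qquad p_1'=f/f',$$
$$p_k=\max(-H_k,0),\qquad p_k'=\max(H_k,0)\qquad(j<k\le m/2),$$
and set all other entries to zero. By (8), both $\mathsf M(p,f)$ and $\mathsf M(p',f')$ have $J\succeq cm^{-11/6}I\succeq m^{-2}I$.

Let $|z-1|\le s/2$. The difference $G_{p'}-G_p$ is the truncation of $H$, so
$$|G_{p'}(z)-G_p(z)|\le2Me^{-L}+M\sum_{k>m/2}r^{1-k}(1+s)^k\le e^{-cL}.$$
In $G_{p'}(f'z)-G_p(fz)$, the constant and linear terms cancel. The remaining terms sum to at most $m^{5/6}(f'(1+s))^j\le e^{-cL}$ in absolute value. Lemma 4 bounds the total variation by $e^{-cL}$, and the claim follows. $\square$

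## F The lower bound for positive-only anchors

We prove Theorem 2(b). Let $\gamma<1$, and let $x_*$ attain the minimum in (4). Fix a small $\epsilon_1>0$ with $\gamma+\epsilon_1<1$. Constants in this appendix may depend on $\epsilon_1$.

**A contour near the saddle level.** Let $K_\sigma$ be $K$ with both radii increased by $\sigma$, and set $r=1+2\sigma$. Let $\omega_\sigma(w)$ be the probability that Brownian motion from $w$ reaches $K_\sigma$ before the circle $|w|=r$.

Almost every path that leaves the open unit disc before meeting $K$ goes on to reach a strictly larger radius while still at positive distance from $K$. Hence
$$\limsup_{\sigma\to0}\omega_\sigma(x_*)\le\gamma .$$
Fix $\sigma$ so that the enlarged discs are disjoint and $\omega_\sigma(x_*)<\gamma+\epsilon_1$. Choose a regular value $t\in(\omega_\sigma(x_*),\gamma+\epsilon_1)$ of $\omega_\sigma$. Let $\Omega$ be the component of $\{\omega_\sigma>t\}$ that contains $D(f_*)$. It is symmetric, and $\omega_\sigma=t$ on its smooth boundary $\Gamma$.

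We claim that $\Omega$ does not meet the other enlarged disc. Otherwise it would contain a path from $f_*$ to $1$. This path and its mirror image form a closed curve that winds around $x_*$ an odd number of times. The function $\omega_\sigma$ is superharmonic and exceeds $t$ on the curve. The minimum principle would give $\omega_\sigma(x_*)>t$, a contradiction.

**The separating function.** The function $\omega_\sigma$ is a Green equilibrium potential (Saff and Totik, 1997, Section II.5). That is,
$$\omega_\sigma(w)=\int\log\frac1{|\Pi_a(w)|}\,d\varrho(a)$$
for a finite positive measure $\varrho$ on $\partial K_\sigma$, symmetric about the real axis.

The compact set $K_{\sigma/2}\cup\Gamma$ is disjoint from $\partial K_\sigma$. Approximate the integral by a symmetric Riemann sum with rational weights, and clear denominators. This gives an integer $L$ and a finite product $\Pi$ of factors $\Pi_a$, with real coefficients, such that
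$$|\Pi|\le e^{-L(1-\epsilon_1)}\ \text{ on }K_{\sigma/2},\qquad|\Pi|\ge e^{-L(\gamma+2\epsilon_1)}\ \text{ on }\Gamma .$$

Given a large sample size $N$, let $j$ be least with $e^{-jL(1-\epsilon_1)}\le N^{-1/2}$. Apply Lemma 3 to $\Pi^j$. With $M=CN^{(\gamma+2\epsilon_1)/(2-2\epsilon_1)}$, we obtain
$$|B|\le M\ \text{ on }|w|\le r,\qquad|B-1_\Omega|\le MN^{-1/2}\ \text{ on }K_{\sigma/2}.\tag{12}$$

**The two models.** For $q<1$ and $f\in\{1,f_*\}$, put
$$R_f=\frac{1-qf(1-\rho)}{qf\rho}>1,\qquad D_q(f)=\big\{f(1-\rho+\rho z):|z|\le\sqrt{R_f}\big\}.$$
The disc $D_q(f)$ lies in $|w|<1/q$ and tends to $D(f)$ as $q\to1$. Fix $q$ so close to $1$ that $rq>1$ and both discs lie in the interior of $K_{\sigma/2}$.

Apply the shift of Appendix D with
$$n=\lceil C\log N\rceil,\qquad\delta=c/(Mn).$$
By (9), we can arrange that $|\tilde p_k-p_k|\le kp_k/(2n)$ for all $k$. Truncating $p$ and $\tilde p$ at $n$ gives nonnegative sequences, and changes each by at most $N^{-2}$ in $\ell_1$. For $m\ge n$ and large $N$, inequality (8) shows that the truncated models $\mathsf M(p,f_*)$ and $\mathsf M(\tilde p,e^\delta f_*)$ lie in $\mathcal M(m,m^{-2})$.

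**Their Hellinger distance.** Since $\alpha=0$, the count $|A|$ given $|Y|=k$ is $\operatorname{Bin}(k,\rho)$, whatever $m$ is. We compare both models with the reference law of $(|A|,X)$ obtained from the untruncated $p$ and $f_*$.

Under the reference law, let $u_i=P(|A|=i)$ and $v_i=P(|A|=i,X=0)$. Their generating functions are $G(1-\rho+\rho z)$ and $\frac12G(f_*(1-\rho+\rho z))$. Hence $u_i$ and $v_i$ are constant multiples of $R_1^{-i}$ and $R_{f_*}^{-i}$.

Define signed sequences $\tilde u,\tilde v$ in the same way from $\tilde G$ and $e^\delta f_*$. For large $N$, the discs $D_q(1)$ and $e^\delta D_q(f_*)$ lie in $K_{\sigma/2}$ and in a fixed compact subset of $|w|<1/q$. So $|g|\le C\delta$ on them. Parseval's identity on the circles of radii $\sqrt{R_1}$ and $\sqrt{R_{f_*}}$, with (10) and (12), gives
$$\sum_i\frac{(\tilde u_i-u_i)^2}{u_i}+\sum_i\frac{(\tilde v_i-v_i)^2}{v_i}\le\frac{C\delta^2M^2}N\le\frac C{Nn^2}.$$
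The cells with $X=1$ have reference mass $u_i-v_i\ge u_i/2\ge v_i$. They therefore satisfy the same bound, up to a constant.

To include truncation, note that if $x>0$ and $y=x+a+b\ge0$, then
$$(\sqrt y-\sqrt x)^2\le4a^2/x+2|b| .$$
This follows by considering whether $|a|\ge|b|$. Apply it cell by cell, with $a$ the perturbation and $b$ the truncation error. Normalizing a measure at most doubles its Hellinger distance from a probability measure. Thus both models have squared Hellinger distance $O(1/(Nn^2)+N^{-2})=o(1/N)$ from the reference law. The total variation between their $N$-sample laws tends to zero.

**Conclusion.** The two values of $\theta_1$ differ by
$$\delta\ge N^{-(\gamma+3\epsilon_1)/(2-2\epsilon_1)}$$
for large $N$. Given $\eta\in(0,2/\gamma)$, take $N=\lfloor\varepsilon^{-2/\gamma+\eta}\rfloor$. Choose $\epsilon_1$, depending on $\eta$, so small that $\delta>2\varepsilon$ for all sufficiently small $\varepsilon$. No estimator based on $N$ samples can then be $\varepsilon$-accurate with probability $2/3$ in both models. The only requirement on the dimension was $m\ge n$, and $n=O(\log(1/\varepsilon))$. $\square$
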